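# Gaussian Measures Conditioned on Nonlinear PDEs: Large Deviations, Least Squares, and Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian field with Cameron–Martin space $H^s$, conditioned to satisfy a nonlinear PDE exactly at collocation points of spacing $h\to0$. For quasilinear equations in divergence form, of any order and type, we show that its small-ball probabilities are governed by an explicit weighted least-squares residual. No solution of the PDE is assumed to exist. Exact collocation therefore allows the equation to be violated at a computable price. For Burgers' equation with viscosity $\nu$, this price can be lower than that of a shock, and we prove a sharp threshold at $h\asymp\nu^{1+1/(2s-4)}$. Below it, the conditional measure and its modes approximate the true solution. Above it, they stay a fixed distance from every weak solution, even when the number of points across the viscous layer tends to infinity. Adaptivity does not repair this: accuracy in the maximum norm requires far more than $\nu^{-2}$ points, however they are placed.

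## 1 Introduction

Let $\mu$ be the law of a Gaussian field of Matérn type on $\Omega\subset\mathbb R^d$, with Cameron–Martin space $\mathcal H=H^s(\Omega)$ and norm $\|\cdot\|$. Let $P$ be a nonlinear differential operator of order $m$. The *collocation constraints* ask that $P(u)=0$ on a finite set $X_h\subset\Omega$ of spacing $h$, and that the boundary conditions hold on a finite set $Y_h\subset\partial\Omega$. Write $\mathcal M_h$ for the set of $u\in\mathcal H$ that satisfy them. The GP-PDE method of Chen, Hosseini, Owhadi and Stuart [1, 2] solves $P(u)=0$ through the *conditional measure* and its *modes*,

$$
\mu_h:=\operatorname{Law}\{u\sim\mu\mid u\text{ satisfies the collocation constraints}\},\qquad
u_h\in\operatorname*{arg\,min}_{u\in\mathcal M_h}\|u\|. \tag{1}
$$

The article [1] characterizes these objects for fixed $h$. It then examines numerically whether $\mu_h$ quantifies the error and whether it can guide the placement of points. Existing convergence proofs compare $u_h$ with a solution lying in $\mathcal H$. They give no information when that solution is missing or has a very large norm, which is the situation for shocks.

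We prove three results that do not have this restriction.

1. **Exact conditioning acts as weighted least squares** (Theorem 1). On a lattice, the $\mu_h$-probability of a small ball around $v$ is, to leading exponential order, proportional to
$$\exp\Big(-\frac1{2h^{2(s-m)}}\int_\Omega\frac{P(v)^2}{\omega_v}\Big).$$
The weight $\omega_v$ is an explicit lattice sum built from the principal symbol of $P$ and the spectral tail of $\mu$.

2. **Shocks have a sharp resolution threshold** (Theorem 2). For Burgers' equation the method succeeds if $h\ll\nu^{1+1/(2s-4)}$. If $h\ge C\nu^{1+1/(2s-4)}$, the error is of order one, and a fixed neighborhood of the true solution has $\mu_h$-probability at most $\exp(-h^{4-2s})$.

3. **Refining at the shock does not help** (Theorem 3). Whatever the collocation points, accuracy in the maximum norm requires at least $c\,\nu^{-2-\frac1{2s-4}-\frac1{2s-2}}$ of them in every fixed time window *before* the shock forms.

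### 1.1 Motivating Examples

Both equations below appear in the experiments of [1].

#### 1.1.1 A Nonlinear Elliptic Equation

Consider
$$-\Delta u+\tau(u)=f\ \text{ in }(0,1)^d,\qquad u=0\ \text{ on the boundary}. \tag{2}$$
For $d=2$, $\tau(u)=u^3$ and $f=1$, the solution is not $C^2$ up to the corners, so it is not in $\mathcal H$. Corollary 1 gives a full large deviation principle that covers this case.

#### 1.1.2 Burgers' Equation

On $\Omega=(-1,1)\times(0,T)$ consider
$$P_\nu(u):=u_t+(u^2/2)_x-\nu u_{xx}=0,\qquad u(\cdot,0)=u_0,\qquad u(\pm1,\cdot)=0. \tag{3}$$
For $u_0=-\sin\pi x$ the solution develops a layer of width $\nu$, so one expects $h\ll\nu$ to suffice. For the Matérn-$7/2$ kernel, where $s=9/2$, Theorem 2 shows that the correct condition is $h\ll\nu^{6/5}$.

### 1.2 Literature Review

#### 1.2.1 Kernel Collocation

Convergence of the modes is proved in [2, 3, 4] when a solution lies in $\mathcal H$. Rough solutions are treated in [5] by replacing collocation with a penalty in a negative Sobolev norm. For interpolation, convergence outside $\mathcal H$ is classical [6]. Greedy selection of points is analyzed for linear elliptic problems in [7].

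For Burgers' equation, [1, Sec. 4.3.3] reports that refinement near the shock soon stagnates, and [11] finds collocation less accurate than a conservative Gaussian process scheme. The difficulty of capturing shocks by minimizing a strong residual is familiar from neural network solvers [12]. We know of no earlier theorem on the GP-PDE method in the small viscosity limit.

#### 1.2.2 Conditional Measures

Conditioning on exact information is formalized in [8]. The article [9] shows that the conditional density contains a Jacobian factor that the modes in (1) ignore. Proposition 1 shows that this factor is invisible on our exponential scale. Gaudlitz and Wang [10] prove Bernstein–von Mises theorems for noisy collocation under a two-sided stability estimate. Our observations are exact, and Theorem 1(a,b) assumes no stability.

#### 1.2.3 Sources of the Techniques

Proposition 1 adapts the isoperimetric proof of Gaussian large deviations [13] to conditional measures. Lemma 1 is a variant of the asymptotic error formula for lattice cubature [14, 15]. Lemma 2 is a forced, viscous version of the interaction estimates in [16, 17]. Lemma 3 uses the action comparison behind the Hopf–Lax formula. Proposition 3 is a nonlinear form of Bakhvalov's fooling function argument [18].

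### 1.3 Notation and Preliminaries

We write $\|\cdot\|_p$ for the $L^p$ norm and $H^{t,p}$ for the Bessel potential spaces. Constants $c,C>0$ never depend on $h$ or $\nu$, and $h$ is always sufficiently small. Besides the Sobolev and Gagliardo–Nirenberg inequalities, we use the following facts.

**(F1)** [19, Sec. 5]. Let $\pi$ be a centered Gaussian measure with Cameron–Martin space $\mathcal H_0$, and let $B$ be a closed centered ball with $\pi(B)\ge\frac12$. For $t\ge0$ and $w_0\in\mathcal H_0$,
$$\pi\big(B+\{w:\|w\|_{\mathcal H_0}\le t\}\big)\ge1-e^{-t^2/2},\qquad \pi(w_0+B)\ge\tfrac12e^{-\|w_0\|_{\mathcal H_0}^2/2}.$$

**(F2)** [20, 21]. For $t>0$ and smooth $R$, on a bounded Lipschitz domain,
$$\|fg\|_{H^t}\le C\big(\|f\|_\infty\|g\|_{H^t}+\|g\|_\infty\|f\|_{H^t}\big),\qquad \|f^2\|_{H^{t,4/3}}\le C\|f\|_4\|f\|_{H^t},$$
and $\|R(f)\|_{H^t}\le C(\|f\|_\infty)(1+\|f\|_{H^t})$. These follow from the estimates on $\mathbb R^d$ through Stein's extension operator.

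**(F3)** [22, 23]. Let $X$ have fill distance $O(h)$ in a box of dimension $n$. If $g\in H^t$ vanishes on $X$ and $t>n/2$, then for integers $k\ge0$,
$$\|g\|_{H^k}\le Ch^{t-k}\|g\|_{H^t}\quad(k<t),\qquad \|g\|_{C^k}\le Ch^{t-k-n/2}\|g\|_{H^t}\quad(k<t-n/2).$$
Piecewise polynomial interpolation gives a linear operator $\Pi_h$, depending only on values on $X$, with $\|g-\Pi_hg\|_p\le Ch^t\|g\|_{H^{t,p}}$ for $1<p<\infty$ and $n/p<t\le s$. This is the Bramble–Hilbert lemma combined with real interpolation in $t$.

### 1.4 Outline

Section 2 reduces probabilities under $\mu_h$ to a variational problem. Section 3 computes the limit of that problem. Section 4 treats Burgers' equation, and Section 5 concludes. Two technical proofs are in the appendices.

## 2 Analysis of the Conditional Measures

Section 2.1 defines $\mu_h$ precisely, and Section 2.2 bounds it from both sides.

### 2.1 Setting

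**Assumption 1.** The set $\Omega$ is bounded, open and convex.

(i) *Equation.* For integers $0\le j<m$, with $Ju=(\partial^\alpha u)_{|\alpha|\le j}$,
$$P(u)=\sum_{|\alpha|\le m-j}\partial^\alpha\big[A_\alpha(x,Ju)\big].$$
The $A_\alpha$ are smooth for $\alpha\ne0$. The function $A_0$ is continuous, and locally Lipschitz in its second argument uniformly in $x$. After expanding by the chain rule, there is a multi-index $\alpha_*$ such that $P(u)=a_*\partial^{\alpha_*}u+p_*$. Here $a_*$ and $p_*$ depend only on $x$ and the other derivatives of $u$, and $|a_*|\ge c$. The boundary conditions are $\partial^\alpha u=g_\alpha$ on closed, possibly empty sets $\Gamma_\alpha\subset\partial\Omega$, with $|\alpha|\le j$ and $g_\alpha$ continuous.

(ii) *Prior.* The measure $\mu$ is the law on $C^m(\overline\Omega)$ of a centered Gaussian field with covariance $(2\pi)^{-d}\int S(\xi)e^{i\xi\cdot(x-x')}d\xi$, where
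$$S(\xi)\asymp(1+|\xi|)^{-2s},\qquad \sigma:=s-m>d/2.$$
Thus $\|u\|^2$ is the least value of $(2\pi)^{-d}\int|\hat U|^2/S$ over extensions $U$ of $u$.

(iii) *Points.* For a fixed $q\in(0,1)$, the points of $X_h\cup Y_h$ are at least $qh$ apart. Every point of $\Omega$ is within $h/q$ of $X_h$, and every point of $\Gamma_\alpha$ is within $h/q$ of $Y_h\cap\Gamma_\alpha$. ◇

We work in $\mathcal X=C^j(\overline\Omega)$, with balls $B_\delta(v)$. We write $A^\delta$ for the sum of a set $A$ and the closed centered ball of radius $\delta$.

Let $\phi(u)\in\mathbb R^N$ list the constrained boundary values and the numbers $\partial^\alpha u(x)$ for $x\in X_h$, $|\alpha|\le m$. Then $N\le Ch^{-d}$. Let $u^z$ be the element of least norm with $\phi(u^z)=z$. It is orthogonal to $\mathcal H_0=\mathcal H\cap\ker\phi$, and Sobolev embedding gives
$$|z|^2\le CN\|u^z\|^2. \tag{4}$$
Under $\mu$, the field $u-u^{\phi(u)}$ is independent of $\phi(u)$. Its law $\mu^\phi$ is centered Gaussian with Cameron–Martin space $\mathcal H_0$.

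Write the collocation constraints as $F(\phi(u))=0$. Let $z'$ collect the interior coordinates $z_{x,\alpha}$ with $\alpha\ne\alpha_*$. Each $z'$ has a unique completion $Z(z')$ with $F(Z(z'))=0$. Define
$$\tilde\mu_h(A)=\int\mu^\phi\big(A-u^{Z(z')}\big)\,e^{-\frac12\|u^{Z(z')}\|^2}\prod_{x\in X_h}|a_*(x,z')|^{-1}\,dz',\qquad \mu_h=\frac{\tilde\mu_h}{\tilde\mu_h(\mathcal X)}. \tag{5}$$

This is the conditional measure of [1, Secs. 2.2 and 4.2]. Indeed, with observation noise of variance $\beta^2$, the posterior density of $z$ is proportional to $\exp(-\frac12\|u^z\|^2-|F(z)|^2/2\beta^2)$. Change variables to $(z',F(z)/\beta)$. By (4) and dominated convergence, the posteriors converge weakly to (5) as $\beta\to0$.

### 2.2 Reduction to a Variational Problem

Fix a smooth $\chi$ that equals one near the origin and is supported in the ball of radius $q/2$. For interior data $z=(z_{x,\alpha})$ set
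$$\Sigma_hz=\sum_{x,\alpha}z_{x,\alpha}\frac{(\cdot-x)^\alpha}{\alpha!}\,\chi\Big(\frac{\cdot-x}h\Big).$$
This function has derivatives $z_{x,\alpha}$ at $x\in X_h$ and vanishes near $Y_h$. Moreover,
$$\|\Sigma_hz\|^2\le Ch^{d-2s}\sum_{x,\alpha}h^{2|\alpha|}z_{x,\alpha}^2. \tag{6}$$
For integer Sobolev norms this follows from scaling and disjoint supports, and the general case follows by interpolation. In particular $\mathcal M_h$ is nonempty. It is weakly closed, so modes exist. Put
$$E_h(A)=\inf\{\tfrac12\|u\|^2:u\in\mathcal M_h\cap A\},\qquad \Lambda_h=h^{-d}\log(1/h).$$

**Proposition 1.** *Under Assumption 1 there are constants $C_0,C$, depending on $P$ only through $m$, $j$ and the lower bound on $|a_*|$, with the following properties.*

*(a) For every Borel set $A\subset\mathcal X$,*
$$\tilde\mu_h(A)\le\exp\big(-(1-h)E_h(A^{C_0h})+C\Lambda_h\big).$$

*(b) Let $w\in\mathcal M_h$ have free coordinates $z_0'$. Suppose that on the cube $|z'-z_0'|_\infty\le1$ we have $|a_*|\le h^{-s}$, and that $Z$ is $h^{-s}$-Lipschitz there in the maximum norm. Then*
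$$\tilde\mu_h(B_{Ch}(w))\ge\exp\big(-\tfrac12(\|w\|+1)^2-C\Lambda_h\big).$$

*Proof.* Let $\xi\sim\mu^\phi$. By Jensen's inequality, $\mathbb E\|\xi\|_{C^m}\le\mathbb E_\mu\|u\|_{C^m}<\infty$. Since $J\xi$ vanishes on $X_h$, we have $\|\xi\|_{\mathcal X}\le Ch\|\xi\|_{C^m}$. So for a suitable $C_0$, the closed centered ball $B\subset\mathcal X$ of radius $C_0h$ has $\mu^\phi(B)\ge\frac12$.

(a) Let $z=Z(z')$ and $E=E_h(A^{C_0h})$. Suppose that $u^z+\xi\in A$ and $\xi\in w_0+B$ with $w_0\in\mathcal H_0$. Then $u^z+w_0\in\mathcal M_h\cap A^{C_0h}$, so $\|w_0\|^2\ge2E-\|u^z\|^2$. By (F1),
$$\mu^\phi(A-u^z)\,e^{-\|u^z\|^2/2}\le\min\{e^{-E},e^{-\|u^z\|^2/2}\}\le e^{-(1-h)E}e^{-h\|u^z\|^2/2}.$$
The product in (5) is at most $C^N$. By (4), the last exponential has integral at most $(CN/h)^N$. This proves (a).

(b) Let $|z'-z_0'|_\infty\le h^{2s+2}$ and $z=Z(z')$. Set $w'=w+\Sigma_h(z-Z(z_0'))$. Then $\phi(w')=z$, and $\|w'-w\|\le h$ by (6). Hence $w'+B\subset B_{Ch}(w)$. Apply (F1) with $w_0=w'-u^z$. The integrand in (5) is then at least $\frac12e^{-\|w'\|^2/2}h^{sN}$. Integrating over the small cube proves (b). ∎

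Since $2\sigma>d$, we have $h^{2\sigma}\Lambda_h\to0$. The entropy of the $N$ coordinates is therefore negligible on the scale $h^{-2\sigma}$.

## 3 The Least-Squares Limit

We state the limit in Section 3.1, prove it in Section 3.2, and apply it to (2) in Section 3.3.

### 3.1 The Rate Function

**Assumption 2.** We have $|\alpha_*|=m$. On each compact subset of $\Omega$, the set $X_h$ agrees with $h\mathbb Z^d$ for small $h$. For all $k\ne0$ and $\zeta\in\mathbb R^d$, $\lambda^{2s}S(\lambda k+\zeta)\to S_0(k)$ as $\lambda\to\infty$. ◇

The last condition holds for all Matérn kernels, including anisotropic ones.

The derivatives of order $m$ enter $P(u)$ through a sum $\sum_{|\alpha|=m}a_\alpha(x,Ju)\partial^\alpha u$. With $\mathcal L=2\pi\mathbb Z^d\setminus\{0\}$, define for $v\in\mathcal X$
$$a_v(x,k)=\sum_{|\alpha|=m}a_\alpha(x,Jv(x))k^\alpha,\qquad \omega_v(x)=\sum_{k\in\mathcal L}S_0(k)\,a_v(x,k)^2,\qquad I(v)=\frac12\int_\Omega\frac{P(v)^2}{\omega_v}. \tag{7}$$
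We set $I(v)=\infty$ unless $v$ satisfies the boundary conditions and the distribution $P(v)$ lies in $L^2$. The weight is continuous in $(x,v)$. It is positive because a nonzero polynomial cannot vanish on all of $\mathcal L$.

Call $v$ *regular* if there are $v_n\in C^\infty(\overline\Omega)$ satisfying the boundary conditions, with $v_n\to v$ in $\mathcal X$ and $P(v_n)\to P(v)$ in $L^2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For every $v\in\mathcal X$,*
$$\lim_{\delta\to0}\limsup_{h\to0}h^{2\sigma}\log\tilde\mu_h(B_\delta(v))\le-I(v).$$

*(b) If $v$ is regular, equality holds, also with $\liminf$ in place of $\limsup$. Hence for regular $v_1,v_2$, with either choice of inner limit,*
$$\lim_{\delta\to0}\lim_{h\to0}h^{2\sigma}\log\frac{\mu_h(B_\delta(v_1))}{\mu_h(B_\delta(v_2))}=I(v_2)-I(v_1).$$

*(c) Suppose that $I\not\equiv\infty$ and that every $v$ with $I(v)<\infty$ is regular. Suppose also that every sequence $w_h\in\mathcal M_h$ with $h\to0$ and $h^\sigma\|w_h\|$ bounded is precompact in $\mathcal X$. Then $\mu_h$ satisfies the large deviation principle on $\mathcal X$ with speed $h^{-2\sigma}$ and rate function $I-\min I$. The modes are precompact, and their limit points minimize $I$.*

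**Remark 1.** Take $S_0(k)=|k|^{-2s}$ in (3). For $\nu=0$ the speed is $h^{2-2s}$, and $I(v)$ is a constant multiple of $\int(v_t+vv_x)^2/(1+v^2)$. For $\nu>0$ the speed is $h^{4-2s}$, and $I(v)$ is a constant multiple of $\nu^{-2}\int P_\nu(v)^2$. ◇

### 3.2 Convergence of the Constrained Energies

For continuous $g$ with compact support, let $Q_h(g)=h^d\sum_{x\in h\mathbb Z^d}g(x)-\int g$.

**Lemma 1.** *Let $f_\alpha\in C_c^\infty(\Omega)$ for $|\alpha|\le m$, and let $\ell_h(u)=Q_h(\sum_\alpha f_\alpha\partial^\alpha u)$. Then*
$$\lim_{h\to0}h^{-2\sigma}\|\ell_h\|_{\mathcal H^*}^2=\sum_{k\in\mathcal L}S_0(k)\int\Big(\sum_{|\alpha|=m}f_\alpha k^\alpha\Big)^2.$$

*Proof.* By Poisson summation,
$$\|\ell_h\|_{\mathcal H^*}^2=(2\pi)^{-d}\int S(\xi)\Big|\sum_\alpha(i\xi)^\alpha\sum_{k\in\mathcal L}\hat f_\alpha(k/h-\xi)\Big|^2d\xi.$$
Cut $\mathbb R^d$ into the cubes $k/h+[-\pi/h,\pi/h)^d$, with $k\in\mathcal L\cup\{0\}$. On the cube indexed by $k$, the terms of the inner sum with other indices total $O(h^n)$ for every $n$, uniformly in $k$. They can be discarded because $S(\xi)(1+|\xi|)^{2m}$ is integrable.

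In what remains, put $\xi=k/h+\zeta$ and multiply by $h^{-2\sigma}$. The integrand is bounded by $C|k|^{-2\sigma}\sum_\alpha|\hat f_\alpha(-\zeta)|^2$. It converges to $S_0(k)|\sum_{|\alpha|=m}k^\alpha\hat f_\alpha(-\zeta)|^2$. Dominated convergence and Plancherel's theorem finish the proof. ∎

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $w_h\in\mathcal M_h$ and $w_h\to v$ in $\mathcal X$ along a sequence $h\to0$, then $\liminf\frac12h^{2\sigma}\|w_h\|^2\ge I(v)$.*

*(b) Let $v\in C^\infty(\overline\Omega)$ satisfy the boundary conditions, and let $\eta>0$. There are $w_h\in\mathcal M_h$, bounded in $C^m$, with $w_h\to v$ in $\mathcal X$ and $\limsup\frac12h^{2\sigma}\|w_h\|^2\le I(v)+\eta$.*

*Proof.* (a) We may assume that $h^\sigma\|w_h\|\to K<\infty$. The limit $v$ satisfies the boundary conditions by continuity. Fix $\psi\in C_c^\infty(\Omega)$. Since $P(w_h)$ vanishes on $X_h$ and $P$ has divergence form,
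$$-Q_h(\psi P(w_h))=\int\psi P(w_h)\longrightarrow\langle P(v),\psi\rangle. \tag{8}$$

We estimate the left side. The contribution of $A_0$ tends to zero, because $A_0(\cdot,Jw_h)$ converges uniformly. Choose a smooth $\bar v$ with $\|v-\bar v\|_{\mathcal X}<\eta\le1$, and put $W=J(w_h-\bar v)$. For $\alpha\ne0$, Taylor's formula gives
$$A_\alpha(\cdot,Jw_h)=A_\alpha(\cdot,J\bar v)+DA_\alpha(\cdot,J\bar v)W+G_\alpha,\qquad G_\alpha=R_\alpha(\cdot,J\bar v,W)[W,W].$$
Here $D$ acts on the second argument and $R_\alpha$ is a fixed smooth function. By (F2),
$$\|G_\alpha\|_{H^{s-j}}\le C\eta\,(1+\|\bar v\|+\|w_h\|),$$
with $C$ independent of $\eta$ and $\bar v$. Lemma 1, applied with $(s-j,m-j)$ in place of $(s,m)$, gives $|Q_h(\psi\partial^\alpha G_\alpha)|\le Ch^\sigma\|G_\alpha\|_{H^{s-j}}$. In the limit the remainders therefore contribute at most $C\eta K$.

Terms that do not involve $w_h$ are errors of Riemann sums of fixed functions, and tend to zero. What is left is $Q_h(\psi Lw_h)$, where $L$ is a linear operator with smooth coefficients and principal coefficients $a_\alpha(\cdot,J\bar v)$. Lemma 1 and (8) give
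$$|\langle P(v),\psi\rangle|\le K\Big(\int\omega_{\bar v}\psi^2\Big)^{1/2}+C\eta K.$$
Let $\eta\to0$. By duality, $P(v)\in L^2$ and $2I(v)\le K^2$.

(b) Take $\psi\in C_c^\infty(\Omega)$ and a finite symmetric set $\mathcal F\subset\mathcal L$. Let $\omega^{\mathcal F}$ be the corresponding partial sum of $\omega_v$. Define the real function
$$y_h(x)=h^m\psi(x)\sum_{k\in\mathcal F}i^{-m}S_0(k)\,a_v(x,k)\,e^{ik\cdot x/h}.$$
Its Fourier transform is a finite sum of Schwartz functions translated to the points $k/h$. Dominated convergence gives $\limsup h^{2\sigma}\|y_h\|^2\le\int\psi^2\omega^{\mathcal F}$.

The derivatives of $y_h$ of order below $m$ are $O(h)$, and the exponentials equal one on the lattice. Hence
$$P(v-y_h)=P(v)-\psi\omega^{\mathcal F}+O(h)\quad\text{on }X_h.$$
Let $z_{x,\alpha_*}=P(v-y_h)(x)/a_*$, with $a_*$ evaluated along $v-y_h$, and let the other entries of $z$ vanish. Then $w_h=v-y_h-\Sigma_hz$ lies in $\mathcal M_h$. It is bounded in $C^m$ and tends to $v$ in $\mathcal X$. By (6) and the separation of the points,
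$$\limsup h^\sigma\|w_h\|\le\Big(\int\psi^2\omega^{\mathcal F}\Big)^{1/2}+C\|P(v)-\psi\omega^{\mathcal F}\|_2,$$
with $C$ independent of $\psi$ and $\mathcal F$. Choose $\psi$ close to $P(v)/\omega_v$ in $L^2$, and then $\mathcal F$ large. ∎

*Proof of Theorem 1.* Proposition 2(a) and a diagonal argument give $\lim_\delta\liminf_hh^{2\sigma}E_h(B_\delta(v))\ge I(v)$. Proposition 1(a) then proves (a).

The functions in Proposition 2(b) are bounded in $C^m$, so Proposition 1(b) applies to them. This proves (b) for smooth $v$. The regular case follows because $I(v_n)\to I(v)$.

For (c), let $A$ be closed. Precompactness and Proposition 2(a) give $\liminf h^{2\sigma}E_h(A^{C_0h})\ge\inf_AI$. Proposition 1(a) turns this into the large deviation upper bound for $\tilde\mu_h$. Part (b) gives the lower bound on open sets. In particular $h^{2\sigma}\log\tilde\mu_h(\mathcal X)\to-\inf I$, which accounts for the normalization.

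Finally, Proposition 2(b) gives $\limsup\frac12h^{2\sigma}\|u_h\|^2\le\inf I$. So the modes are precompact, and by Proposition 2(a) their limit points minimize $I$. ∎

### 3.3 The Nonlinear Elliptic Equation

**Corollary 1.** *Consider (2) with $d\le3$, $f$ continuous on $[0,1]^d$, and $\tau$ nondecreasing and locally Lipschitz. Let the prior satisfy Assumptions 1 and 2, and collocate on $h\mathbb Z^d\cap[0,1]^d$ with $1/h\in\mathbb N$. Then $\mu_h$ satisfies the large deviation principle on $C([0,1]^d)$ with speed $h^{4-2s}$ and rate function*
$$I(v)=\frac{\|-\Delta v+\tau(v)-f\|_2^2}{2\sum_{k\in\mathcal L}S_0(k)|k|^4}\quad\text{on }H^2\cap H_0^1,\qquad I=\infty\quad\text{elsewhere}.$$
*In particular, the modes converge uniformly to the solution and $\mu_h$ concentrates there, whether or not the solution lies in $\mathcal H$.*

*Proof.* We verify the hypotheses of Theorem 1(c) with $j=0$. If $I(v)<\infty$ in the sense of (7), then $\Delta v\in L^2$ and $v$ vanishes on the boundary. By the maximum principle, $v$ equals the sine series solution of this Dirichlet problem. That series converges in $H^2\subset C(\overline\Omega)$, so $v$ is regular. By monotonicity, (2) has a unique solution, which is the only zero of $I$.

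For precompactness, assume without loss of generality that $\tau(0)=0$. Let $u\in\mathcal M_h$ and fix $t\in(2+d/2,\min\{s,4\})$. Let $\Delta_h$ be the standard difference Laplacian, and put $|g|_h^2=h^d\sum_{X_h}g^2$. The Bramble–Hilbert lemma gives $|\Delta u-\Delta_hu|_h\le Ch^{t-2}\|u\|_{H^t}$. Summation by parts gives $\sum_{X_h}\tau(u)\Delta_hu\le0$. Testing the constraints against $-\Delta_hu$ therefore yields
$$|\Delta_hu|_h\le D:=C(1+h^{t-2}\|u\|_{H^t}).$$

The sine polynomial $U$ that interpolates $u$ on the grid satisfies $\|U\|_{H^2}+h^{t-2}\|U\|_{H^t}\le CD$. Applying (F3) to $u-U$ gives $\|u\|_{H^2}\le CD$. Interpolating $H^t$ between $H^2$ and $H^s$ and using Young's inequality, we obtain $\|u\|_{H^2}\le C(1+h^{s-2}\|u\|)$. The embedding of $H^2$ in $C(\overline\Omega)$ is compact. ∎

## 4 Shocks

Section 4.1 states the resolution threshold. Sections 4.2 and 4.3 prove it, and Section 4.4 treats arbitrary collocation points.

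### 4.1 The Resolution Threshold

Consider (3) with $0\le\nu\le1$. Let $u_0\not\equiv0$ be smooth on $\mathbb R$ and odd about both $1$ and $-1$, hence $4$-periodic. Let $u^\nu$ be the periodic solution, taken to be the entropy solution when $\nu=0$. Throughout this section,
$$s>3,\qquad T>T_*:=1/\max(-u_0'),$$
so that the inviscid solution breaks before time $T$.

Assumption 1(i) holds uniformly in $\nu$, with $m=2$, $j=0$ and $\partial^{\alpha_*}=\partial_t$. We impose Assumption 1(ii,iii), but not Assumption 2. Define
$$\epsilon=h^{s-2}(h+\nu),\qquad \varrho=h^{s-2}\nu^{3/2-s}=\Big(\frac h{\nu^{1+1/(2s-4)}}\Big)^{s-2}\in(0,\infty].$$
Remark 1 suggests that violating the equation costs a norm of order $1/\epsilon$. A viscous shock costs a norm of order $\nu^{1/2-s}$. The parameter $\varrho$ compares the two.

Let $\mathcal W(c)$ be the set of $u\in C(\overline\Omega)$ that satisfy at least one of the following:

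- $\|u-u^\nu\|_1<c$;
- $\|u-\bar u\|_2<c$ for some distributional solution $\bar u\in L^2(\Omega)$ of $P_\nu(\bar u)=0$, with any initial and boundary data.

**Theorem 2.** *There are $c,C,h_0>0$ such that the following holds for all $h\le h_0$ and $\nu\in[0,1]$.*

*(a) If $\varrho\le1$, every mode satisfies $\|u_h-u^\nu\|_1\le C\varrho$, and*
$$\mu_h\Big(\|u-u^\nu\|_1>C\big(\varrho+h+h^{s-3}\sqrt{\log(1/h)}\big)\Big)\le e^{-1/h^2}.$$

*(b) If $\varrho\ge C$, and in particular if $\nu=0$, then no mode lies in $\mathcal W(c)$, and*
$$\mu_h(\mathcal W(c))\le\exp(-h^{4-2s}).$$

Part (b) includes the range $\nu^{1+1/(2s-4)}\ll h\ll\nu$. There the true solution is smooth, belongs to $\mathcal H$, and is resolved by the points.

Kuznetsov's estimate $\|u^\nu-u^0\|_1\le C\sqrt\nu$ [24] turns Theorem 2 into a statement about artificial viscosity.

**Corollary 2.** *Let $\nu=\nu_h\to0$. If $\nu_h/h^{1-1/(2s-3)}\to\infty$, then the modes converge in $L^1$ to the entropy solution $u^0$, and $\mu_h$ concentrates there. If this ratio stays below a small constant, both statements fail. The choice $\nu_h=h^{(s-2)/(s-1)}$ gives $\|u_h-u^0\|_1\le Ch^{(s-2)/(2s-2)}$.*

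### 4.2 Estimates for the Forced Equation

Call $w\in C^2(\overline\Omega)$ *admissible* if it satisfies the initial and boundary conditions of (3) everywhere. For such $w$ write $r=P_\nu(w)$, and set
$$M_1=\|u_0\|_{L^1(-1,1)}+\|r\|_1,\qquad M_2=\tfrac12\|u_0\|_{L^2(-1,1)}^2+\|wr\|_1.$$
The standard $L^1$ contraction and energy estimates give, for all $t$,
$$\|w(t)\|_1\le M_1,\qquad \tfrac12\|w(t)\|_2^2\le M_2,\qquad \nu\|w_x\|_2^2\le M_2, \tag{9}$$
and, when $\nu>0$,
$$\|w(t)-u^\nu(t)\|_1\le\|r\|_1. \tag{10}$$

Let $\Phi$ and $R$ be the primitives of $w$ and $r$ in $x$ that have zero mean on $(-1,1)$. Then $|\Phi|\le M_1$ and $|R(x,t)|\le\|r(t)\|_1$. Integrating the equation in $x$ gives
$$\Phi_t+\tfrac12w^2=H:=\nu w_x+R+\bar e(t),\qquad \bar e(t)=\tfrac14\int_{-1}^1w^2dx\ge0. \tag{11}$$

**Lemma 2.** *Every admissible $w$ satisfies $\|w\|_4^4\le60M_1M_2$.*

*Proof.* Use (11), integrate by parts, and note that $\int w^2w_x\,dx=0$. This gives
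$$\frac d{dt}\int\frac{\Phi w^2}2dx=\int\Big(\frac{w^4}{12}+\frac{(R+\bar e)w^2}2-\nu\Phi w_x^2+\Phi wr\Big)dx.$$
Integrate in time and drop the nonnegative term containing $\bar e$. By (9), the two endpoint terms and the three remaining terms are each at most $M_1M_2$ in absolute value. ∎

The next lemma shows that a function can survive past $T_*$ in only two ways. Either it steepens to slope $1/\nu$, or it is forced on a macroscopic scale. We measure steepness by the seminorm
$$V(g)=\nu\int_0^T\|g_x(\cdot,t)\|_\infty\,dt.$$

**Lemma 3.** *There is $\theta>0$, depending only on $u_0$ and $T$, with the following property. For each $K>0$ there is a finite set $\Psi\subset C_c^\infty(\Omega)$, independent of $\nu$, such that every admissible $w$ with $\|r\|_{4/3}\le K$ satisfies*
$$V(w)>\theta/8\qquad\text{or}\qquad\max_{\psi\in\Psi}\int_\Omega r\psi\ge\theta/4.$$

*Proof.* Reflect $w$ and $r$ oddly, and $\Phi$ and $R$ evenly, about $x=\pm1$. Then $w$ and $\Phi$ are $C^1$, and (11) holds on $\mathbb R\times[0,T]$. Along any $C^1$ path $\zeta$,
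$$\frac d{dt}\Phi(\zeta,t)=\tfrac12\dot\zeta^2-\tfrac12\big(w(\zeta,t)-\dot\zeta\big)^2+H(\zeta,t). \tag{12}$$

Write $\delta_a^2g(x)=g(x+a)+g(x-a)-2g(x)$. Choose $y\in(-1,1)$ with $-u_0'(y)>1/T$. Since $\Phi_{xx}(\cdot,0)=u_0'$, a sufficiently small $a_0\in(0,1)$ gives
$$\theta:=-\delta_{a_0}^2\Phi(y,0)-a_0^2/T>0.$$
This number does not depend on $w$.

Let $\gamma$ solve $\dot\gamma=w(\gamma,t)$ with $\gamma(0)=y$. It stays in $[-1,1]$. Put $a(t)=a_0(1-t/T)$. Apply (12) to the three paths $\gamma+a$, $\gamma-a$ and $\gamma$. The negative square vanishes on $\gamma$, so
$$\frac d{dt}\,\delta_a^2\Phi(\gamma,t)\le\dot a^2+\delta_a^2H(\gamma,t).$$
Integrating and using $a(T)=0$, we obtain
$$\theta\le4V(w)+\int_0^T\Big(\int_\gamma^{\gamma+a}r\,dx-\int_{\gamma-a}^\gamma r\,dx\Big)dt=4V(w)+\int_\Omega r\,\psi_\gamma. \tag{13}$$
Here $\psi_\gamma$ is the bounded function obtained by folding the two indicator functions back into $\Omega$. The map $\gamma\mapsto\psi_\gamma$ is continuous from $C([0,T];[-1,1])$ to $L^4(\Omega)$.

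Suppose that $V(w)\le\theta/8$. Then (12) along $\gamma$, together with $\bar e\ge0$, gives
$$\tfrac12\int_0^T\dot\gamma^2\le2M_1+V(w)+\|r\|_1\le C(K).$$
By the Arzelà–Ascoli theorem, $\psi_\gamma$ lies in a compact subset of $L^4$ that depends only on $K$. Let $\Psi\subset C_c^\infty(\Omega)$ be a finite $\theta/(4K)$-net for this set. By (13), $\int r\psi_\gamma\ge\theta/2$, so $\int r\psi\ge\theta/4$ for some $\psi\in\Psi$. ∎

Two more ingredients are proved in the appendices. The first converts the collocation constraints into a bound on the residual.

**Lemma 4.** *Let $u\in\mathcal M_h$ and $\kappa=\epsilon(1+\|u\|)$. There is an admissible $w$ with*
$$\|u-w\|_4+V(u-w)\le C\kappa h^{1/2},\qquad\|(u-w)_x\|_2\le C\kappa,$$
$$\|P_\nu(w)\|_{4/3}\le C\kappa\,(1+\kappa+\|w\|_4).$$

The second constructs competitors. Put
$$n_\nu=\nu^{-2-\frac1{2s-4}-\frac1{2s-2}}.$$

**Proposition 3.** *Let $0<\nu\le1$. Then $\|u^\nu\|\le C\nu^{1/2-s}$. Moreover, fix $0<t_1<t_2<T_*$ and take any $n$ points of $\Omega$ in the strip $t_1\le t\le t_2$. There is an admissible $w$ such that $P_\nu(w)$ vanishes at these points and everywhere outside the strip, and*
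$$\|w\|\le C\big(1+\sqrt{n/n_\nu}\;\nu^{1/2-s}\big),$$
*with $C$ independent of the points.*

### 4.3 Proof of the Threshold

**Proposition 4.** *For each $K$ there are $c,C,h_0>0$ with the following property. Let $h\le h_0$, and let $u\in\mathcal M_h$ satisfy $\kappa=\epsilon(1+\|u\|)\le K$.*

*(a) If $\nu>0$, then $\|u-u^\nu\|_1\le C\kappa$.*

*(b) If $\varrho\ge C$, then $u\notin\mathcal W(c)$.*

*Proof.* Take $w$ from Lemma 4. Then $M_1\le C(1+\|w\|_4)$, and Hölder's inequality gives $M_2\le C(1+\|w\|_4)^2$. Lemma 2 yields $\|w\|_4^4\le C(1+\|w\|_4)^3$. Therefore
$$\|w\|_4\le C,\qquad\|r\|_{4/3}\le C\kappa,\qquad\nu\|u_x\|_2^2\le C. \tag{14}$$
Part (a) follows from (10) and Lemma 4.

For (b), put $\lambda=1/(2s-2)$. Apply the inequality $\|g\|_\infty\le C\|g\|_2^{1-\lambda}\|g\|_{H^{s-1}}^\lambda$ to $g=u_x(\cdot,t)$, and use Hölder's inequality in time. With (14), this gives
$$V(u)\le C\big(\nu^{1/2}\|u_x\|_2\big)^{1-\lambda}\big(\nu^{s-1/2}\|u\|\big)^\lambda\le C\varrho^{-\lambda}.$$
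Hence $V(w)\le\theta/8$ when $\varrho$ is large and $h$ is small. Lemma 3 supplies $\psi$, from a fixed finite set, with $\int r\psi\ge\theta/4$.

For any distributional solution $\bar u\in L^2$,
$$\frac\theta4\le-\int_\Omega\Big((w-\bar u)(\psi_t+\nu\psi_{xx})+\frac{w^2-\bar u^2}2\psi_x\Big)\le C\big(\|w-\bar u\|_2+\|w-\bar u\|_2^2\big).$$
Thus $\|w-\bar u\|_2\ge c$. The difference $w-u^\nu$ is bounded in $L^4$, so the inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ also gives $\|w-u^\nu\|_1\ge c$. Since $\|u-w\|_4\le Ch^{1/2}$, both bounds pass to $u$. ∎

*Proof of Theorem 2.* Fix a smooth admissible $v$, for example $v(x,t)=u_0(x)$. Cancel its residual on $X_h$ by adding $\Sigma_hz$. Use only the coordinates for $u_t$ if $\nu\le h$, and only those for $u_{xx}$ if $\nu>h$. By (6) we obtain
$$\tilde v\in\mathcal M_h,\qquad\|\tilde v\|\le C_v/\epsilon,\qquad\|\tilde v-v\|_\infty\le C_vh. \tag{15}$$
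For $\nu>0$ we also have $u^\nu\in\mathcal M_h$. By Proposition 3, every mode therefore satisfies
$$\|u_h\|\le C\min\{1/\epsilon,\ \nu^{1/2-s}\}. \tag{16}$$
If $\varrho\le1$, then $h\le\nu$ and $\epsilon\nu^{1/2-s}\le2\varrho$. Both statements about modes now follow from Proposition 4.

We turn to the measure. The map $Z$ is given by $u_t=\nu u_{xx}-uu_x$. On the unit cube around the free coordinates of $u_h$, its Lipschitz constant is at most $C(1+\|u_h\|)\le Ch^{1-s}$. So Proposition 1(b) applies with $w=u_h$.

Let $A_L$ be the set of functions whose uniform distance from $\{u\in\mathcal M_h:\|u\|\le L\}$ exceeds $C_0h$. The two parts of Proposition 1 give
$$\mu_h(A_L)\le\exp\big(-L^2/4+\|u_h\|^2+C\Lambda_h\big).$$
Note that $\epsilon^2\Lambda_h\le4h^{2s-6}\log(1/h)\to0$.

For (a), take $L=C(\nu^{1/2-s}+\Lambda_h^{1/2})$, so that $\mu_h(A_L)\le e^{-\Lambda_h}$. For (b), take $L=C/\epsilon$, so that $\mu_h(A_L)\le e^{-4/\epsilon^2}\le\exp(-h^{4-2s})$. In both cases $\epsilon(1+L)$ is bounded. Every function outside $A_L$ is thus within $C_0h$ of one to which Proposition 4 applies, and the theorem follows. ∎

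**Remark 2.** Shrinking the length scale does not rescue the modes. For $S=(\ell^{-2}+|\xi|^2)^{-s}$ with $0<\ell\le1$, the norm is uniformly equivalent to $\ell^{-s}\|u\|_2+\|u\|_{H^s}$. Apply (15) to an admissible $v$ with $\|v\|_2\le\delta$. Every mode then satisfies $\|u_h\|_{H^s}\le C_\delta/\epsilon$ or $\|u_h\|_2\le C\delta$. In the first case Proposition 4(b) applies. In the second, $u_h$ is far from $u^\nu$ once $\delta$ is small. So $\|u_h-u^\nu\|_1\ge c$ for $\varrho\ge C$, uniformly in $\ell$. ◇

### 4.4 Adapting Collocation Points

The definition of a mode makes sense for any finite set of points. The next theorem places no restriction on how they are chosen, so it covers variance-based and residual-based refinement.

**Theorem 3.** *Fix $0<t_1<t_2<T_*$. There are $c,C,h_0>0$ with the following properties.*

*(a) Let $0<\nu\le c$. Take any finite sets of interior and boundary collocation points, with at most $c\,n_\nu$ interior points in the strip $t_1\le t\le t_2$. Then every mode $u$ satisfies $\|u-u^\nu\|_\infty\ge c$.*

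*(b) Start from points as in Assumption 1(iii), with $h\le h_0$ and $\varrho\ge C$. Add any finite number of points in $\{t\ge t_1\}$. Then no mode lies in $\mathcal W(c)$.*

*Proof.* (a) Let $n$ be the number of points in the strip. The function in Proposition 3 satisfies all the constraints, so
$$\nu^{s-1/2}\|u\|\le C\big(\nu^{s-1/2}+\sqrt{n/n_\nu}\big)\le C\sqrt c.$$
Put $\lambda=1/(s-\frac12)$. The Gagliardo–Nirenberg inequality in $x$ and Hölder's inequality in $t$ give
$$V(g)\le C\|g\|_\infty^{1-\lambda}\big(\nu^{s-1/2}\|g\|\big)^\lambda.$$
Lemma 3 with $r=0$ gives $V(u^\nu)>\theta/8$. Suppose that $\|u-u^\nu\|_\infty<c\le1$. Using $\|u^\nu\|\le C\nu^{1/2-s}$, we find
$$\theta/8<V(u)+V(u^\nu-u)\le Cc^{\lambda/2}+Cc^{1-\lambda}.$$
This is false for small $c$.

(b) In (15), take a smooth admissible $v$ that vanishes for $t\ge t_1/2$. Then $\tilde v$ vanishes near $\{t\ge t_1\}$, so it also satisfies the added constraints. Every mode therefore lies in $\mathcal M_h$ and has norm at most $C/\epsilon$. Apply Proposition 4(b). ∎

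## 5 Conclusions

A Gaussian field conditioned on a PDE can violate the equation macroscopically by oscillating between the collocation points. Theorem 1 computes the price of doing so. For the elliptic problem (2), the resulting least-squares functional selects the true solution. For Burgers' equation above the threshold of Theorem 2, paying this price is cheaper than forming the shock, and the conditional measure gives the truth exponentially small probability. The violation can be placed upstream of the shock, which is why local refinement fails.

The results concern priors of finite smoothness, and do not cover the squared exponential kernel used for Burgers' equation in [1]. The threshold in Theorem 2 is determined up to a constant factor. Theorem 3 concerns modes, and we do not claim that its exponent is optimal.

## Appendix A. Proof of Lemma 4

Since $P_\nu(u)$ vanishes on $X_h$, we have $P_\nu(u)=(1-\Pi_h)P_\nu(u)$. Apply (F3) to the three terms separately, and then use (F2):
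$$\|P_\nu(u)\|_{4/3}\le C(h^{s-1}+\nu h^{s-2})\|u\|+Ch^{s-1}\|u^2\|_{H^{s,4/3}}\le C\kappa(1+\|u\|_4). \tag{17}$$

Next we correct the boundary values. Put $\delta=h^s(1+\|u\|)$, so that $\delta/h+\nu\delta/h^2=\kappa$. The traces
$$g_\pm(t)=u(\pm1,t),\qquad g_0(x)=u(x,0)-u_0(x)$$
are $C^2$ and have $H^{s-1/2}$ norm at most $C(1+\|u\|)$. Their zeros have fill distance $O(h)$. By (F3), each of them satisfies
$$\|g^{(k)}\|_2\le C\delta h^{-k-1/2}\quad(k\le2),\qquad\|g^{(k)}\|_\infty\le C\delta h^{-k-1}\quad(k\le1).$$

Take $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0(0)=1$, and let $\chi_\pm(x)=\chi_0((x\mp1)/h)$. Define
$$b(x,t)=\sum_\pm g_\pm(t)\chi_\pm(x)+\chi_0(t/h)\Big(g_0(x)-\sum_\pm g_\pm(0)\chi_\pm(x)\Big).$$
Since $g_0(\pm1)=g_\pm(0)$, the function $w=u-b$ is admissible. The trace bounds give
$$\|\partial^\alpha b\|_2\le C\delta h^{-|\alpha|}\quad(|\alpha|\le2),\qquad\|b\|_\infty\le C\delta/h,\qquad V(b)\le C\nu\delta h^{-3/2}.$$
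These imply the stated bounds on $u-w$.

Finally,
$$P_\nu(w)=P_\nu(u)-b_t+\nu b_{xx}-wb_x-bu_x.$$
The terms $b_t$ and $\nu b_{xx}$ are $O(\kappa)$ in $L^2$, and $\|wb_x\|_{4/3}\le C\kappa\|w\|_4$. The embedding $H^s\subset H^{s-1/2,4}$ and interpolation give $h\|u_x\|_4\le C(\|u\|_4+h^{s-1/2}\|u\|)$. Hence
$$\|bu_x\|_{4/3}\le\|b\|_2\|u_x\|_4\le C\kappa(\|u\|_4+\kappa).$$
Combine these estimates with (17) and $\|u\|_4\le\|w\|_4+C\kappa$. ∎

## Appendix B. Proof of Proposition 3

We bring the solution to rest before it breaks, using a force that is switched off near the given points.

**Step 1: the force.** The maximum principle gives $-1/(T_*-t)\le u^\nu_x\le\max u_0'$ for $t<T_*$. The usual energy estimates then bound all derivatives of $u^\nu$ on $0\le t\le t_2$, uniformly in $\nu$.

Let $v=\vartheta(t)u^\nu$, where $\vartheta$ is smooth, equals one for $t\le t_1$, and vanishes for $t\ge t_2$. Then $r_0=P_\nu(v)$ is supported in the strip and is odd about $x=\pm1$. Both $v$ and $r_0$ have uniformly bounded derivatives.

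Let $\varphi$ be any smooth function with values in $[0,1]$ that is even about $x=\pm1$. Let $w$ be the periodic solution of
$$P_\nu(w)=(1-\varphi)r_0,\qquad w(\cdot,0)=u_0.$$
By symmetry $w$ is admissible.

Fix $\lambda\ge1+\sup|v_x|$, independently of $\nu$. Choose $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(t)=e^{\lambda t}$ on $[0,T]$. On $\Omega$ we have $w=v+e^{\lambda t}U$, where $U$ vanishes for $t\le t_1$ and solves, on $(\mathbb R/4\mathbb Z)\times\mathbb R$,
$$U_t+\lambda U-\nu U_{xx}+G_x=f,\qquad G=vU+\tfrac12\zeta U^2,\qquad f=-e^{-\lambda t}\varphi r_0. \tag{18}$$

**Step 2: a regularity estimate.** Let $(\xi,\eta)$ be the Fourier variables dual to $(x,t)$. We claim that
$$\|U\|_{H^s}\le C[f],\qquad[f]:=\big\|\big(|\eta|^{s-1}+\nu^{-1}|\xi|^{s-2}+\nu^{1/2-s}\big)\hat f\big\|_2, \tag{19}$$
with $C$ independent of $\varphi$.

The maximum principle gives $|U|\le\|f\|_\infty\le C$. The solution is smooth, and for large $t$ it solves a damped heat equation, so $\|U\|_{H^s}<\infty$. Testing (18) against $U$ gives $\|U\|_2+\nu^{1/2}\|U_x\|_2\le2\|f\|_2$. With the product estimate in (F2), it follows that
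$$\|G_x\|_2\le C\nu^{-1/2}\|f\|_2,\qquad\|G\|_{H^s}\le C\|U\|_{H^s}.$$

Put $D=1+|\eta|+\nu\xi^2$ and $k=1+|\xi|+|\eta|$. Equation (18) gives $D|\hat U|\le C(|\hat f|+|\xi\hat G|)$. Since $k\le D+|\xi|$, we obtain $\|k\hat U\|_2\le C\nu^{-1/2}\|f\|_2$. Thus, for $L\ge4$,
$$\|\mathbf 1_{k\le L/\nu}\,k^s\hat U\|_2\le CL^{s-1}\nu^{1/2-s}\|f\|_2.$$

Where $k>L/\nu$, we have $|\xi|/D\le2L^{-1/2}$. Indeed, either $|\xi|>\sqrt L/\nu$ and $D\ge\nu\xi^2$, or $|\xi|\le\sqrt L/\nu$ and $D\ge1+|\eta|\ge L/(2\nu)$. Also $k^s/D\le C(1+|\eta|^{s-1}+\nu^{-1}|\xi|^{s-2})$ everywhere. Hence
$$\|\mathbf 1_{k>L/\nu}\,k^s\hat U\|_2\le C[f]+CL^{-1/2}\|U\|_{H^s}.$$
A large fixed $L$ absorbs the last term, which proves (19). Consequently $\|w\|\le C(1+[f])$.

**Step 3: choice of $\varphi$.** If $\varphi\equiv1$, then $w=u^\nu$ and $[f]\le C\nu^{1/2-s}$. This is the first assertion.

For the second, choose
$$h_t=\nu^{1+1/(2s-2)},\qquad h_x\asymp\nu^{1+1/(2s-4)},\qquad1/h_x\in\mathbb N.$$
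Then $h_t^{1-s}\asymp\nu^{-1}h_x^{2-s}\asymp\nu^{1/2-s}$ and $h_xh_t\asymp1/n_\nu$.

Take a smooth partition of unity formed by the translates, along $h_x\mathbb Z\times h_t\mathbb Z$, of a rescaled tensor product of even bumps. Extend the $n$ points by reflection about $x=\pm1$. Let $\varphi$ be the sum of those members of the partition that are nonzero at one of the resulting points. Then $\varphi$ has the required symmetry and equals one at the given points, so $P_\nu(w)$ vanishes there.

In each period, the support of $\varphi$ has measure at most $Cn/n_\nu$. Therefore, for every integer $l\ge0$,
$$h_t^l\|\partial_t^lf\|_2+h_x^l\|\partial_x^lf\|_2\le C_l\sqrt{n/n_\nu}.$$
Hölder's inequality on the Fourier side extends this to real $l\ge0$. Hence $[f]\le C\sqrt{n/n_\nu}\,\nu^{1/2-s}$. ∎
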